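\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On Terminal Embeddings of Subsets of $\R^N$ with Nearly Instance-Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
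A terminal embedding of $X\subseteq\R^N$ is a map $f\colon\R^N\to\R^m$ which preserves the distance from every point of $\R^N$ to every point of $X$ within a factor $1\pm\eps$. Chiclana, Iwen, and Roach proved that one can always take $m=\cO(\eps^{-2}w(S_X)^2)$, where $w$ is Gaussian width and $S_X$ is the set of unit secants of $X$. This is sharp for some sets, but too large by a factor of order $\eps^{-2}$ for others. We prove that for every $X$ and every $\rho\in[\eps,1]$ one can take
\[
m=\cO\Big(\eps^{-2}\log(2/\rho)\;w\big(\conv(S_X)\cap\rho B\big)^2\Big),
\]
where $B$ is the Euclidean unit ball. The earlier theorem is the case $\rho=1$. Our embeddings also preserve margins: the difference between the distances from any query to $x,x'\in X$ changes by at most $\eps\|x-x'\|$. We then show that the case $\rho=\eps$ is nearly optimal for individual sets, even among nonlinear maps. For every set of bounded aspect ratio it is within a factor $\cO(\log^4(2/\eps))$ of the least dimension of any terminal embedding. For every set of $n$ points the same holds among margin-preserving terminal embeddings, up to an additive term $\cO(\log(2/\eps)\log n)$.
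\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss lemma \cite{JL} allows any $n$ points of $\R^N$ to be mapped linearly into $\cO(\eps^{-2}\log n)$ dimensions while their mutual distances change by factors of at most $1\pm\eps$. Elkin, Filtser, and Neiman \cite{EFN} proposed a stronger requirement, in which only one of the two points has to belong to the given set. Writing $\|\cdot\|$ for the Euclidean norm, we call $f\colon\R^N\to\R^m$ a \textbf{terminal embedding} of $X\subseteq\R^N$ with distortion $\eps$ if
\begin{equation}\label{eq:terminal}
(1-\eps)\|x-y\|\le\|f(x)-f(y)\|\le(1+\eps)\|x-y\|\qquad\forall\,x\in X\quad\forall\,y\in\R^N.
\end{equation}
The standard constructions produce an \textbf{outer extension} of a matrix $\Phi$, meaning that $f(x)=(\Phi x,0)$ for $x\in X$. For sets of $n$ points, Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite{MMMR} obtained $m=\cO(\eps^{-4}\log n)$ in this way, and Narayanan and Nelson \cite{NN} obtained $m=\cO(\eps^{-2}\log n)$.

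Chiclana, Iwen, and Roach \cite{CIR} extended the theory to arbitrary sets. The \textbf{Gaussian width} of a bounded set $T$ is $w(T):=\E\sup_{v\in T}\langle g,v\rangle$, where $g$ is a standard Gaussian vector, and the \textbf{unit secants} of $X$ are
\[
S_X:=\overline{\left\{\frac{x-x'}{\|x-x'\|}\colon x\ne x'\in X\right\}}.
\]
Their main result \cite[Theorem 1.1]{CIR} gives a terminal embedding of any $X$ with
\begin{equation}\label{eq:old}
m=\cO\big(\eps^{-2}w(S_X)^2\big).
\end{equation}
Related work concerns fast evaluation \cite{CN}, H\"older continuity in the dimension \eqref{eq:old} \cite{BCHI}, and queries that are polygonal curves \cite{MRSS}. To our knowledge \eqref{eq:old} has remained the best bound for general sets.

The optimality of \eqref{eq:old} is a worst-case statement. It rests on the hard finite sets of Larsen and Nelson \cite{LN}; see also \cite{AK}. For ordinary, non-terminal embeddings of $n$ points, the worst case was recently settled in all parameter ranges by Jain \cite{Jain}. These results do not say how many dimensions a given set needs. Iwen, Schmidt, and Tavakoli \cite{IST} proved a lower bound of order $(w(X)/\diam X)^2$ for each bounded set, but it does not grow as $\eps\to0$, whereas $\eps^{-2}w(S_X)^2$ is always at least $2/(\pi\eps^2)$.

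Here we replace \eqref{eq:old} by a bound which is never larger in order and can be polynomially smaller in $1/\eps$. We also prove lower bounds that nearly match it set by set. Our embeddings have a property beyond \eqref{eq:terminal}, which we describe first.

\subsection{Margins in Compressive Nearest Neighbor Classification}

A nearest neighbor classifier has to decide which of two training points $x,x'\in X$ is closer to a query $y$. The decision is the sign of the margin $\|y-x\|-\|y-x'\|$. Condition \eqref{eq:terminal} controls this margin only up to an error $\eps(\|y-x\|+\|y-x'\|)$. Since the margin is at most $\|x-x'\|$ in absolute value, that guarantee is empty for distant queries. We call a terminal embedding with distortion $\eps$ \textbf{margin-preserving} if
\begin{equation}\label{eq:margin}
\Big|\big(\|f(y)-f(x)\|-\|f(y)-f(x')\|\big)-\big(\|y-x\|-\|y-x'\|\big)\Big|\le\eps\|x-x'\|
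\end{equation}
for all $x,x'\in X$ and $y\in\R^N$. Such a map preserves every comparison whose margin exceeds $\eps\|x-x'\|$, however far the query is from the data.

\subsection{The Main Results and Applications}

Throughout, $X$ has at least two points, $B$ is the closed unit ball of $\R^N$, and
\[
K_X:=\conv(S_X).
\]
This is a compact, convex, origin-symmetric subset of $B$. Our main result shows that, at the price of a logarithm, only the part of $K_X$ near the origin needs to be measured.

\begin{Theorem}\label{thm:main}
Let $X\subseteq\R^N$, $\eps\in(0,1)$, and $\rho\in[\eps,1]$. Then $X$ has a margin-preserving terminal embedding $f\colon\R^N\to\R^m$ with distortion $\eps$, where
\[
m=\cO\big(\eps^{-2}\log(2/\rho)\,w(K_X\cap\rho B)^2\big).
\]
The map $f$ is an outer extension of a linear map, and the implied constant is universal.
\end{Theorem}

Since $w(K_X)=w(S_X)$, the choice $\rho=1$ recovers \eqref{eq:old}. We denote the bound at the other endpoint by
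\[
\mathfrak m_X(\eps):=\eps^{-2}\log(2/\eps)\,w(K_X\cap\eps B)^2.
\]
For a $d$-dimensional subspace, $\mathfrak m_X(\eps)\le d\log(2/\eps)$, while \eqref{eq:old} has order $d/\eps^2$. More generally, suppose that $S_X$ lies in a centered ellipsoid with semiaxes $a_j$. Then $K_X\cap\eps B$ lies in the ellipsoid with semiaxes $\sqrt2\min\{a_j,\eps\}$, so that
\[
\mathfrak m_X(\eps)\le2\log(2/\eps)\sum_j\min\{1,a_j^2/\eps^2\}.
\]
If $a_j=Aj^{-\alpha}$ with $\alpha>1/2$, this is $\cO_\alpha((A/\eps)^{1/\alpha}\log(2/\eps))$.

Our second result is a converse. Let $\cN(T,\delta)$ be the $\delta$-covering number of $T$, and put
\[
\eta_X(\eps):=\frac1\eps\int_0^\eps\sqrt{\log\cN(S_X,\delta)}\,d\delta.
\]
For a set of $n$ points, $\eta_X(\eps)^2\le2\log n$ for all $\eps$. Given $\Delta\ge1$, we say that $X$ is \textbf{$\Delta$-single-scale} if there are $x_0\in X$ and $r>0$ with
\begin{equation}\label{eq:single}
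S_X\subseteq\Delta\cdot\overline{\conv}\left\{\pm\frac{x-x_0}{r}\colon x\in X,\ \|x-x_0\|\le r\right\}.
\end{equation}
For a finite set one can take $r=\diam X$ and let $\Delta$ be twice the \textbf{aspect ratio}, that is, twice the ratio of the largest distance to the smallest. The $s$-sparse vectors and the matrices of rank at most $s$ are $\sqrt2$-single-scale, because each of their secants is a sum of two orthogonal elements of the set.

\begin{Theorem}\label{thm:lower}
Let $X\subseteq\R^N$ and $\eps\in(0,1/2]$, and let $f\colon\R^N\to\R^m$ be any terminal embedding of $X$ with distortion $\eps$. The following hold with a universal constant $C$.
\begin{enumerate}
\item If $f$ is margin-preserving, then
$\;\mathfrak m_X(\eps)\le C\,m\log^4(2/\eps)+C\,\eta_X(\eps)^2\log(2/\eps)$.
\item If $X$ is $\Delta$-single-scale, then
$\;\mathfrak m_X(\eps)\le C\Delta^2\,m\log^4(2\Delta/\eps)$.
\end{enumerate}
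\end{Theorem}

No linearity or continuity is assumed of $f$, and part 2 uses only \eqref{eq:terminal}. Thus, for \emph{every} set of bounded aspect ratio, the least dimension of a terminal embedding is $\mathfrak m_X(\eps)$ up to a factor $\cO(\log^4(2/\eps))$, independently of $N$ and $|X|$. By part 1, for \emph{every} set of $n$ points the least dimension of a margin-preserving terminal embedding is determined to the same precision, apart from an additive $\cO(\log(2/\eps)\log n)$.

In particular, on single-scale sets any terminal embedding can be traded for an outer extension of a linear map, and its accuracy can be raised at the same time.

\begin{Corollary}\label{cor:linear}
Let $0<\eps\le\delta\le1/2$. If a $\Delta$-single-scale set has a terminal embedding into $\R^{m_0}$ with distortion $\delta$, then it has a margin-preserving terminal embedding with distortion $\eps$ which is an outer extension of a linear map and has dimension
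\[
m=\cO\big(\Delta^2(\delta/\eps)^2\log^4(2\Delta/\delta)\,m_0\big).
\]
\end{Corollary}

The principal application in \cite{CIR} is to submanifolds. The \textbf{reach} of a closed set is the supremum of those $\tau$ for which every point at distance less than $\tau$ from the set has a unique nearest point in it \cite{Fed}. With dimension, reach, and volume fixed, the bound of \cite{CIR} has order $\eps^{-2}$. For manifolds without boundary our construction lowers this exponent, and gives the optimal one for margin-preserving maps. Let $\omega_d$ be the volume of the unit ball of $\R^d$.

\begin{Theorem}\label{thm:manifold}
Let $d\ge1$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item Let $\M\subseteq\R^N$ be a smooth compact $d$-dimensional submanifold without boundary, with reach at least $\tau$ and volume at most $V$. Set $\nu:=2+3^dV/(\omega_d\tau^d)$. For every $\zeta\in(0,1/2]$, $\M$ has a margin-preserving terminal embedding with distortion $\eps$ and
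\[
m=\cO\Big(d\nu\zeta^{-d}+\eps^{-2}\zeta^2\big(\log\nu+d\log(1/\zeta)\big)\Big).
\]
In particular, one can take $m=\cO_{d,\nu}\big((\eps^{-2}\log(2/\eps))^{d/(d+2)}\big)$.
\item In some $\R^N$ there is such a manifold, with $\tau=1/3$ and $V=2^{d/2}\vol(\mathbb S^d)$, all of whose margin-preserving terminal embeddings with distortion $\eps$ have $m\ge c_d\,\eps^{-2d/(d+2)}$. Here $c_d>0$ depends only on $d$.
\end{enumerate}
\end{Theorem}

\begin{remark}
We do not claim that the fourth power of the logarithm in Theorem \ref{thm:lower} is sharp, or that $\mathfrak m_X(\eps)$ is nearly optimal for \eqref{eq:terminal} alone when $\Delta$ is large. The proof of Theorem \ref{thm:main} selects a subspace by an extremal argument, and we give no efficient algorithm for finding it.
\end{remark}

Section \ref{sec:prelim} fixes notation and lists the standard results that we use. Section \ref{sec:upper} constructs the embeddings, and Section \ref{sec:lower} proves the lower bounds. The sources of the individual techniques are indicated where they appear.

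\section{Notation and Preliminaries}\label{sec:prelim}

The letter $C$ denotes a positive universal constant whose value may change between occurrences. The vectors $g,g'$ are independent standard Gaussians in the Euclidean space under discussion, and $P_E$ is the orthogonal projection onto a subspace $E$. A \textbf{$\delta$-cover} of $T$ is a subset of $T$ having a point within distance $\delta$ of each point of $T$, and $\cN(T,\delta)$ is the least size of one. If $T$ lies in $n$ closed balls of radius $\delta$ with arbitrary centers, then $\cN(T,2\delta)\le n$.

The \textbf{support function} of a compact symmetric convex set $K$ is the seminorm $h_K(z):=\max_{v\in K}\langle z,v\rangle$. Thus $w(K)=\E h_K(g)$, and $h_K\le\|\cdot\|$ when $K\subseteq B$. Following \cite{NN}, a matrix $\Phi$ provides \textbf{$\theta$-convex hull distortion} for $S_X$ if
\begin{equation}\label{eq:chd}
\big|\|\Phi v\|-\|v\|\big|\le\theta\qquad\forall\,v\in K_X.
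\end{equation}

Gaussian width is additive under Minkowski sums and is unchanged by taking convex hulls. With $\rad T:=\sup_{v\in T}\|v\|$, we have $w(T)\le\rad T\sqrt{2\log|T|}$ for finite $T$, and $w(T)\ge\sqrt{2/\pi}\,\rad T$ for symmetric $T$. In particular,
\begin{equation}\label{eq:nontrivial}
w(K_X\cap\rho B)^2\ge\tfrac2\pi\rho^2\qquad\forall\,\rho\in(0,1].
\end{equation}

We also use the following classical results.
\begin{itemize}
\item \textbf{Dudley's inequality} \cite[Section 8.1]{Ver}. For bounded $T$, $w(T)\le C\int_0^{\diam T}\sqrt{\log\cN(T,\delta)}\,d\delta$.

\item \textbf{Matrix deviation inequality} \cite[Theorem 9.1.1]{Ver}. If $G\in\R^{\ell\times N}$ has independent standard Gaussian entries and $T$ is bounded and symmetric, then $\E\sup_{v\in T}\big|\|Gv\|-\sqrt\ell\|v\|\big|\le Cw(T)$.

\item \textbf{Dual Sudakov inequality} \cite{PT}, \cite[Section 3.3]{LT}. For a seminorm $q$ on $\R^N$ and $\delta>0$ there is a finite set $\Lambda$ with $\log|\Lambda|\le C(\E q(g)/\delta)^2$ such that $\min_{u\in\Lambda}q(y-u)\le\delta$ for every $y\in B$.

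\item \textbf{Caffarelli's contraction theorem} \cite{Caf}. A probability measure with a log-concave density relative to the standard Gaussian measure is the law of $\Theta(g)$, for some $1$-Lipschitz map $\Theta$ which is the gradient of a convex function.

\item \textbf{Maurey-Pisier inequality} \cite[Theorem 2.2]{Pis}. If $\Psi$ is a smooth Lipschitz map between Euclidean spaces and $h$ is a seminorm, then $\E h(\Psi(g)-\E\Psi(g))\le\frac\pi2\E h(\nabla\Psi(g)g')$.
\end{itemize}
Finally, we use the Gaussian Poincar\'e inequality $\operatorname{Var}\varphi(g)\le\E\|\nabla\varphi(g)\|^2$, Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, and Anderson's inequality that translating a symmetric convex set does not increase its Gaussian measure.

\section{The Main Embedding Results and Their Proofs}\label{sec:upper}

Our matrix $\Phi$ keeps the component in a subspace $E$ exactly and applies a Gaussian matrix to the orthogonal component. Splittings of this kind are familiar when $E$ is a principal subspace of the data; see, for example, \cite{BT}. The main task is to find, for an arbitrary $X$, a small subspace $E$ for which $P_{E^\perp}K_X$ has small width. Once this is done, we extend $\Phi$ to $\R^N$ and verify \eqref{eq:terminal} and \eqref{eq:margin}.

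\subsection{Local Gaussian Width and Convex Hull Distortion}

Fix $\rho\in(0,1]$ and write
\[
K:=K_X,\qquad t:=w(K\cap\rho B),\qquad k:=t^2/\rho^2\ge2/\pi.
\]
The parameter $k$ is familiar from the low $M^*$-estimate \cite{PT}, where it governs the diameters of random sections of $K$. We first turn it into a small ball estimate.

\begin{Lemma}\label{lem:smallball}
We have $\mathbb P\{h_K(g)\le6t\}\ge e^{-\kappa}$, where $\kappa=Ck\log(2/\rho)$.
\end{Lemma}

\begin{proof}
The support function of $K\cap\rho B$ is
\[
q(z)=\min\{h_K(a)+\rho\|b\|\colon z=a+b\},
\]
and $\E q(g)=t$. The dual Sudakov inequality with $\delta=\rho/2$ gives a set $\Lambda$ with $\log|\Lambda|\le Ck$ such that each $y\in B$ can be written as
\[
y=u+a+b,\qquad u\in\Lambda,\quad h_K(a)\le\rho/2,\quad\|b\|\le1/2.
\]
Apply the same decomposition to $2b$, and continue for $J:=\lceil\log_2(2/\rho)\rceil$ steps in all. Since $h_K\le\|\cdot\|$, each $y\in B$ is then within $h_K$-distance $\rho+2^{-J}\le2\rho$ of the set $\Lambda_J:=\sum_{j=0}^{J-1}2^{-j}\Lambda$.

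If $q(z)\le2t$, then $z=a+b$ with $h_K(a)\le2t$ and $\|b\|\le2t/\rho$. Hence $z$ is within $h_K$-distance $6t$ of $(2t/\rho)\Lambda_J$. The inequalities of Markov and Anderson now give
\[
\tfrac12\le\mathbb P\{q(g)\le2t\}\le|\Lambda|^J\,\mathbb P\{h_K(g)\le6t\}.\qedhere
\]
\end{proof}

The next lemma compares a Gaussian vector with a contraction of it that has almost the same covariance. Comparisons between Gaussian and log-concave vectors by stochastic localization go back to Eldan and Lehec \cite{EL}. The closest results are those behind the optimal mean width estimates of Paouris and Pathak \cite{PP} and Bizeul \cite{Biz}. We need a form in which the ambient dimension does not appear, and we prove it using the heat semigroup.

\begin{Lemma}\label{lem:compare}
Let $h\le\|\cdot\|$ be a seminorm on a finite-dimensional Euclidean space, and let $\Theta$ be a $1$-Lipschitz gradient of a convex function on that space. Suppose that $\Theta(g)$ has mean zero and covariance $\Sigma\succeq\frac{15}{16}I$, and put $\sigma:=\tr(I-\Sigma)$. Then for every integer $p\ge1$,
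\[
\E h(g)\le C\big(\sqrt p\;\E h(\Theta(g))+2^{-p}\sqrt\sigma\big).
\]
\end{Lemma}

\begin{proof}
Let $R(z):=z-\Theta(z)$. Its Jacobian $D$ exists almost everywhere, is symmetric, and satisfies $0\preceq D\preceq I$. For every vector $e$, the Poincar\'e inequality gives
\[
\langle\Sigma e,e\rangle\le\E\|(I-D(g))e\|^2\le\E\langle(I-D(g))e,e\rangle.
\]
Therefore
\begin{equation}\label{eq:meanD}
0\preceq\E D(g)\preceq I-\Sigma\preceq\tfrac1{16}I.
\end{equation}
For $0\le s\le1/2$ define
\[
R_s(z):=\E R(z+\sqrt{1-s}\,g'),\qquad D_s(z):=\nabla R_s(z)=\E D(z+\sqrt{1-s}\,g').
\]
The function $D_s(z)$ is smooth with bounded derivatives. It satisfies $0\preceq D_s\preceq I$ and the backward heat equation $\partial_sD_s+\frac12\sum_i\partial_i^2D_s=0$.

We first bound the moments $M_j(s):=\E\tr\big(D_s(\sqrt s\,g)^j\big)$. The symmetric matrices $H_i:=\partial_iD_s$ are given by
\[
H_i(z)=(1-s)^{-1/2}\,\E\big[g_i'\,D(z+\sqrt{1-s}\,g')\big].
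\]
The variables $g_i'$ are orthonormal in $L^2$. So Bessel's inequality and $D^2\preceq D$ yield
\[
\sum_i\|H_i(z)e\|^2\le\frac{\E\|D(z+\sqrt{1-s}\,g')e\|^2}{1-s}\le2\langle D_s(z)e,e\rangle,
\]
that is, $\sum_iH_i^2\preceq2D_s$. For $A\succeq0$, symmetric $H$, and integers $a,b\ge0$, we have $\tr(A^aHA^bH)\le\tr(A^{a+b}H^2)$. Indeed, in an eigenbasis of $A$ this follows from $x^ay^b+x^by^a\le x^{a+b}+y^{a+b}$ for $x,y\ge0$. Using the backward heat equation, we obtain for $j\ge2$
\begin{align*}
M_j'(s)&=\frac j2\,\E\sum_i\sum_{a=0}^{j-2}\tr\big(D_s^aH_iD_s^{j-2-a}H_i\big)\\
&\le\frac{j(j-1)}2\,\E\tr\Big(D_s^{j-2}\sum_iH_i^2\Big)\le j(j-1)M_{j-1}(s),
\end{align*}
where all matrices are evaluated at $\sqrt s\,g$. By \eqref{eq:meanD}, $M_1(s)=\tr\E D(g)\le\sigma$ and $M_j(0)\le16^{1-j}\sigma$. Integration and induction on $j$ give
\[
M_j(s)\le\sigma\big(\tfrac1{16}+js\big)^{j-1}.
\]

Now fix $s:=1/(16p)$, and put $A:=D_s(\sqrt s\,g)$ and $W:=\E h(g)$. The expected number of eigenvalues of $A$ above $1/2$ is at most $2^pM_p(s)\le8\cdot4^{-p}\sigma$. Split the spectral decomposition as $A=A_1+A_2$, where $A_2$ carries those eigenvalues. They are at most $1$, so
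\[
\E h(A_2g')\le(\E\tr A_2^2)^{1/2}\le3\cdot2^{-p}\sqrt\sigma.
\]
Conditionally on $g$, adding an independent centered Gaussian vector of covariance $\frac14I-A_1^2$ to $A_1g'$ produces the law of $g'/2$. Jensen's inequality therefore gives $\E h(A_1g')\le W/2$.

Finally, $z=\E\Theta(z+\sqrt{1-s}\,g')+R_s(z)$ for every $z$, and $\E R_s(\sqrt s\,g)=\E R(g)=0$. Substitute $z=\sqrt s\,g$, and apply Jensen's inequality to the first term and the Maurey-Pisier inequality to the second:
\[
\sqrt s\,W\le\E h(\Theta(g))+\frac\pi2\sqrt s\;\E h(Ag')
\le\E h(\Theta(g))+\frac\pi2\sqrt s\Big(\frac W2+3\cdot2^{-p}\sqrt\sigma\Big).
\]
Since $\pi/4<1$, the lemma follows by rearranging.
\end{proof}

To meet the covariance hypothesis we pass to an extremal subspace. The choice is modeled on Bobkov's position of maximal Gaussian measure \cite{Bob}, which is also used in \cite{PP}, with subspaces in place of linear images.

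\begin{Lemma}\label{lem:subspace}
There is a subspace $E\subseteq\R^N$ such that
\[
\dim E\le Ck\log(2/\rho)\qquad\text{and}\qquad w(P_{E^\perp}K)\le Ct\sqrt{\log(2/\rho)}.
\]
\end{Lemma}

\begin{proof}
Take $\kappa$ from Lemma \ref{lem:smallball} and set $\lambda:=\kappa/(6t)$. For a subspace $F$ let
\[
Z(F):=\E\exp\big(-\lambda h_K(P_Fg)\big)\in(0,1].
\]
Lemma \ref{lem:smallball} gives $Z(\R^N)\ge e^{-2\kappa}$. Put $c_0:=\log(1+1/512)$. By compactness of the Grassmannians, some subspace $F$ maximizes $\log Z(F)+c_0\dim F$. Comparison with $\R^N$ shows that
\begin{equation}\label{eq:extremal}
N-\dim F\le2\kappa/c_0\qquad\text{and}\qquad Z(F)\ge e^{-2\kappa}.
\end{equation}
We take $E:=F^\perp$. It remains to bound $w(P_FK)$, and we may assume $F\ne\{0\}$.

Let $Y$ have density $e^{-\lambda h_K}/Z(F)$ relative to the standard Gaussian measure on $F$. Then $Y$ is symmetric; denote its covariance on $F$ by $\Sigma$. For a unit vector $e\in F$, the law of $\langle Y,e\rangle$ has density
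\[
\psi(x)=\frac1{Z(F)}\,\E\exp\big(-\lambda h_K(xe+P_{F\cap e^\perp}g)\big)
\]
relative to the standard Gaussian measure $\gamma$ on $\R$. This function is even, and it is log-concave by Pr\'ekopa's theorem. By the maximality of $F$,
\[
\psi(x)\le\psi(0)=\frac{Z(F\cap e^\perp)}{Z(F)}\le1+\frac1{512}.
\]
Hence $\int(\psi-1)^2d\gamma=\int\psi^2d\gamma-1\le1/512$. The Cauchy-Schwarz inequality gives
\[
|\langle\Sigma e,e\rangle-1|=\left|\int(x^2-1)(\psi(x)-1)\,d\gamma(x)\right|\le\sqrt{2/512}=\frac1{16}.
\]
Thus $\Sigma\succeq\frac{15}{16}I$.

The integral $\int_F\exp(-r^2\|z\|^2/2-r\lambda h_K(z))\,dz$ is proportional to $r^{-\dim F}$ for $r>0$. Differentiation at $r=1$ shows that $\E\|Y\|^2+\lambda\E h_K(Y)=\dim F$. By Jensen's inequality and \eqref{eq:extremal},
\[
\tr(I-\Sigma)=\lambda\E h_K(Y)\le\log\E e^{\lambda h_K(Y)}=-\log Z(F)\le2\kappa.
\]
In particular $\E h_K(Y)\le12t$. By Caffarelli's theorem, Lemma \ref{lem:compare} applies on $F$ with $\Theta(g)$ distributed as $Y$. Taking $p:=\lceil\log_2(2/\rho)\rceil$, we conclude that
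\[
w(P_FK)=\E h_K(P_Fg)\le C\big(t\sqrt p+\rho\sqrt\kappa\big)\le Ct\sqrt{\log(2/\rho)}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:matrix}
For every subspace $E\subseteq\R^N$ and every $\theta>0$, some matrix with at most
\[
\dim E+C\theta^{-2}w(P_{E^\perp}S_X)^2+1
\]
rows provides $\theta$-convex hull distortion for $S_X$.
\end{Lemma}

\begin{proof}
Write $P:=P_{E^\perp}$, and note that $w(PK_X)=w(PS_X)$. Let $\ell:=\lfloor C\theta^{-2}w(PS_X)^2\rfloor+1$. By the matrix deviation inequality there is $G\in\R^{\ell\times N}$ with $\big|\ell^{-1/2}\|GPv\|-\|Pv\|\big|\le\theta$ for all $v\in K_X$. Identify $E$ isometrically with $\R^{\dim E}$, and set
\[
\Phi v:=\big(P_Ev,\ \ell^{-1/2}GPv\big).
\]
For $v\in K_X$, the planar vectors $(\|P_Ev\|,\ell^{-1/2}\|GPv\|)$ and $(\|P_Ev\|,\|Pv\|)$ are within $\theta$ of each other. Their lengths are $\|\Phi v\|$ and $\|v\|$, which proves \eqref{eq:chd}.
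\end{proof}

\subsection{Outer Extensions That Preserve Margins}

The extension formula and the minimax argument below come from \cite{MMMR,NN}, and were adapted to infinite sets in \cite{CIR}. We impose the inner product constraints on all of $K_X$, rather than only on secants through the nearest point of $\overline X$. This is what yields \eqref{eq:margin}.

\begin{Lemma}\label{lem:extend}
Let $\eps\in(0,1)$, and suppose that $\Phi\in\R^{m\times N}$ provides $\frac\eps{60}$-convex hull distortion for $S_X$. Then $\Phi$ has an outer extension $f\colon\R^N\to\R^{m+1}$ which is a margin-preserving terminal embedding of $X$ with distortion $\eps$.
\end{Lemma}

\begin{proof}
Put $\theta:=\eps/60$. Given $y\in\R^N$, choose a nearest point $x_0\in\overline X$, and let $r:=\|y-x_0\|$. The minimax theorem for bilinear functions on compact convex sets gives
\[
\min_{\|y'\|\le r}\ \max_{v\in K_X}\big(\langle y-x_0,v\rangle-\langle y',\Phi v\rangle\big)
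=\max_{v\in K_X}\big(\langle y-x_0,v\rangle-r\|\Phi v\|\big)\le\theta r.
\]
Choose a minimizer $y'$. Since $K_X$ is symmetric, the linear form $L(v):=\langle y',\Phi v\rangle-\langle y-x_0,v\rangle$ satisfies $|L|\le\theta r$ on $K_X$. Define
\[
f(y):=\Big(\Phi x_0+y',\ \sqrt{r^2-\|y'\|^2}\Big).
\]
For $y\in X$ we have $r=0$, and so $f(y)=(\Phi y,0)$.

Let $\beta(u,v):=\langle\Phi u,\Phi v\rangle-\langle u,v\rangle$. By \eqref{eq:chd}, $|\beta(v,v)|\le3\theta$ on $K_X$. If $u,v\in K_X$, then $(u\pm v)/2\in K_X$, so polarization gives $|\beta(u,v)|\le6\theta$. Also, every difference $u$ of two points of $\overline X$ lies in $\|u\|K_X$.

Fix $y$ and $x\in X$, and write
\[
u:=x-x_0,\qquad a:=\|f(y)-f(x)\|,\qquad b:=\|y-x\|.
\]
Then $r\le b$ and $\|u\|\le2b$. Expanding the squares gives
\[
Q:=a^2-b^2=\beta(u,u)-2L(u),\qquad|Q|\le3\theta\|u\|^2+2\theta r\|u\|\le16\theta b^2.
\]
Hence $|a-b|\le16\theta b$, which proves \eqref{eq:terminal}.

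Let $x'\ne x$ be another point of $X$, with corresponding quantities $u',a',b',Q'$. Then
\[
|Q-Q'|=|\beta(x-x',u)+\beta(x-x',u')-2L(x-x')|\le13\theta\|x-x'\|(b+b').
\]
Moreover,
\[
\big((a-a')-(b-b')\big)(a+a')=Q-Q'-(b-b')\big((a+a')-(b+b')\big).
\]
As $|b-b'|\le\|x-x'\|$, the right side is at most $29\theta\|x-x'\|(b+b')$ in absolute value. Dividing by $a+a'\ge(1-16\theta)(b+b')>0$ proves \eqref{eq:margin}, because $29\theta/(1-16\theta)\le\eps$.
\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $E$ from Lemma \ref{lem:subspace}, apply Lemma \ref{lem:matrix} with $\theta=\eps/60$, and extend the resulting matrix by Lemma \ref{lem:extend}. With $t=w(K_X\cap\rho B)$, the target dimension is at most
\[
C\rho^{-2}t^2\log(2/\rho)+C\eps^{-2}t^2\log(2/\rho)+2.
\]
This is $\cO(\eps^{-2}t^2\log(2/\rho))$ by $\rho\ge\eps$ and \eqref{eq:nontrivial}.
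\end{proof}

For a manifold the subspace $E$ can be written down directly.

\begin{proof}[Proof of Theorem \ref{thm:manifold}, part 1]
Write $T_x$ for the linear tangent space at $x\in\M$. We need three facts. First, $\M$ has reach at least $\tau$ if and only if
\begin{equation}\label{eq:federer}
\dist(x'-x,T_x)\le\frac{\|x'-x\|^2}{2\tau}\qquad\forall\,x,x'\in\M;
\end{equation}
see \cite[Theorem 4.18]{Fed}. Second, if $x,z\in\M$ and $\|x-z\|\le\tau/2$, each unit vector of $T_x$ is within $2\|x-z\|/\tau$ of $T_z$ \cite{BLW}. Third, a ball of radius $r\le\tau/4$ centered on $\M$ meets $\M$ in volume at least $\omega_d(2r/3)^d$ \cite[Lemma 5.3]{NSW}. By the third fact and a packing argument, for each $\delta\in(0,1/2]$ the manifold has a $\delta\tau$-cover $\cZ_\delta$ with $|\cZ_\delta|\le\nu\delta^{-d}$.

Consider a secant $v=(x-x')/\|x-x'\|$. If $\|x-x'\|\le\delta\tau$, the first two facts place $v$ within $3\delta$ of the unit ball of $T_z$ for some $z\in\cZ_\delta$. Otherwise, moving $x$ and $x'$ to nearest points of $\cZ_{\delta^2}$ keeps them distinct and changes $v$ by at most $4\delta$. Thus $S_\M$ lies in at most $\nu\delta^{-d}(3/\delta)^d+\nu^2\delta^{-4d}$ balls of radius $4\delta$. For every orthogonal projection $P$, it follows that
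\begin{equation}\label{eq:secantcover}
\log\cN(PS_\M,\delta)\le C\big(\log\nu+d\log(2+1/\delta)\big)\qquad\forall\,\delta>0.
\end{equation}

Let $E$ be spanned by the points $z\in\cZ_\zeta$ and their tangent spaces, so that $\dim E\le(d+1)\nu\zeta^{-d}$. Put $P:=P_{E^\perp}$. If $\|x-x'\|\le\zeta\tau$, the preceding paragraph gives $\|Pv\|\le3\zeta$. By \eqref{eq:federer}, every point of $\M$ is within $\zeta^2\tau/2$ of $E$, so $\|Pv\|\le\zeta$ if $\|x-x'\|>\zeta\tau$. Hence $\rad(PS_\M)\le3\zeta$. Dudley's inequality and \eqref{eq:secantcover} give
\[
w(PS_\M)\le C\zeta\sqrt{\log\nu+d\log(1/\zeta)}.
\]
Lemmas \ref{lem:matrix} and \ref{lem:extend} now give the first bound. For the second, take $\zeta:=\frac12(\eps^2/\log(2/\eps))^{1/(d+2)}$.
\end{proof}

\section{Lower Bounds for Individual Sets}\label{sec:lower}

The proof of Theorem \ref{thm:lower} has two steps. The images of the queries force a convex hull of secants to have a small cover. A small cover of a convex hull in turn bounds its local width.

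\subsection{Covering Numbers and Local Gaussian Width}

The first step is a packing argument, in the spirit of the encoding argument of \cite{LN}.

\begin{Lemma}\label{lem:packing}
Let $\theta>0$. Let $v_i\in B$ and $v_i'\in\R^m$ be indexed by the same set, with $\|v_i'\|\le2$. Suppose that for every unit vector $u\in\R^N$ there is $u'\in\R^m$ with $\|u'\|\le2$ and $|\langle u,v_i\rangle-\langle u',v_i'\rangle|\le\theta$ for all $i$. Then, for all finitely supported real coefficients $(\alpha_i)$,
\begin{equation}\label{eq:kernel}
\Big\|\sum_i\alpha_iv_i\Big\|\le2\Big\|\sum_i\alpha_iv_i'\Big\|+\theta\sum_i|\alpha_i|.
\end{equation}
Moreover, $\log\cN(\overline{\conv}\{\pm v_i\},3\theta)\le m\log(1+8/\theta)$.
\end{Lemma}

\begin{proof}
For \eqref{eq:kernel}, choose $u$ in the direction of $\sum_i\alpha_iv_i$. Next, consider points of $\conv\{\pm v_i\}$ with mutual distances greater than $3\theta$. Represent each as $\sum_i\alpha_iv_i$ with $\sum_i|\alpha_i|\le1$. By \eqref{eq:kernel}, the corresponding points $\sum_i\alpha_iv_i'$ have mutual distances greater than $\theta/2$. They lie in a ball of radius $2$ in $\R^m$, so there are at most $(1+8/\theta)^m$ of them. A maximal separated family is a $3\theta$-cover of the convex hull, and hence of its closure.
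\end{proof}

\begin{Lemma}\label{lem:far}
Let $f$ be a margin-preserving terminal embedding of $X$ with distortion $\eps<1$. Then the hypotheses of Lemma \ref{lem:packing} hold with $\theta=\eps$ for the families
\[
v_{x,x'}:=\frac{x-x'}{\|x-x'\|},\qquad v_{x,x'}':=\frac{f(x)-f(x')}{\|x-x'\|}\qquad(x\ne x'\in X).
\]
\end{Lemma}

\begin{proof}
The norm bound follows from \eqref{eq:terminal}. Fix $x_0\in X$ and a unit vector $u$, and let $y_j:=x_0-ju$. The vectors $f(x_0)-f(y_j)$ have length at least $(1-\eps)j$. Along a subsequence their directions converge to a unit vector $u'$. Along that subsequence, for all $x,x'\in X$,
\begin{align*}
\|y_j-x\|-\|y_j-x'\|&\longrightarrow\langle u,x-x'\rangle,\\
\|f(y_j)-f(x)\|-\|f(y_j)-f(x')\|&\longrightarrow\langle u',f(x)-f(x')\rangle.
\end{align*}
Passing to the limit in \eqref{eq:margin} completes the proof.
\end{proof}

The second step is a version of the geometric lemma of Milman and Szarek \cite{MS}, which bounds the local width of a polytope through its number of vertices and its covering number, up to logarithmic factors; see also \cite{AMS}. We prove the form we need by repeated averaging, as in Maurey's empirical method.

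\begin{Lemma}\label{lem:entropy}
Let $S\subseteq B$ be nonempty, compact, and symmetric, and let $K:=\conv S$. For $\theta>0$ put $H:=1+\log\cN(K,\theta)$. Then
\[
w(K\cap\theta B)\le C\theta\log(2+1/\theta)\sqrt H+C\int_0^\theta\sqrt{\log\cN(S,\delta)}\,d\delta.
\]
\end{Lemma}

\begin{proof}
Let $\Lambda$ be a smallest $\theta$-cover of $K$, and let $\pi\colon K\to\Lambda$ select a nearest point. Let $U$ be the convex hull of $0$ and the normalizations of all nonzero vectors
\[
\frac{z_1+z_2}2-z_3,\qquad z_1,z_2,z_3\in\Lambda.
\]
Then $U\subseteq B$ and $w(U)\le C\sqrt H$. Let $J$ be the least nonnegative integer with $2^{-J/2}\le\theta$. We claim that
\begin{equation}\label{eq:hull}
\conv\Lambda\subseteq\Lambda+(J+8)\theta U.
\end{equation}

Write a given point of $\conv\Lambda$ as $\E\xi_0$, where $\xi_0$ is a random element of $\Lambda$. Define
\[
\xi_{j+1}:=\pi\Big(\frac{\xi_j+\xi_j'}2\Big),
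\]
where $\xi_j'$ is an independent copy of $\xi_j$. The rounding error $(\xi_j+\xi_j')/2-\xi_{j+1}$ lies in $\theta U$. Hence $\E\xi_j-\E\xi_{j+1}\in\theta U$.

The numbers $\sigma_j:=(\E\|\xi_j-\E\xi_j\|^2)^{1/2}$ satisfy $\sigma_0\le1$ and $\sigma_{j+1}\le\sigma_j/\sqrt2+\theta$. So $\sigma_J\le5\theta$, and $\E\|\xi_J-\xi_J'\|\le8\theta$. Consequently some $z\in\Lambda$ has $\E\|\xi_J-z\|\le8\theta$. Since $\xi_J-z\in\|\xi_J-z\|U$, we obtain $\E\xi_J-z\in8\theta U$. Adding the $J$ increments proves \eqref{eq:hull}.

Next let $R:=\{v-\pi(v)\colon v\in S\}\subseteq\theta B$. Then $K\subseteq\conv\Lambda+\conv R$ and $\cN(R,2\delta)\le|\Lambda|\,\cN(S,\delta)$. Dudley's inequality gives
\[
w(R)\le C\theta\sqrt H+C\int_0^\theta\sqrt{\log\cN(S,\delta)}\,d\delta.
\]
By \eqref{eq:hull}, every point of $K$ lies in $z+(J+8)\theta U+\conv R$ for some $z\in\Lambda$. If the point has norm at most $\theta$, then $\|z\|\le(J+10)\theta$. Therefore
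\[
K\cap\theta B\subseteq\big(\Lambda\cap(J+10)\theta B\big)+(J+8)\theta U+\conv R.
\]
The first two summands have width at most $C(J+10)\theta\sqrt H$, and $J+10\le C\log(2+1/\theta)$.
\end{proof}

\subsection{Proof of the Optimality Results}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Note that $m\ge1$. In part 1, Lemmas \ref{lem:packing} and \ref{lem:far} give
\[
\log\cN(K_X,3\eps)\le m\log(1+8/\eps).
\]
Apply Lemma \ref{lem:entropy} with $S=S_X$ and $\theta=3\eps$. The integrand there is nonincreasing, so the integral is at most $3\eps\,\eta_X(\eps)$. Hence
\[
w(K_X\cap\eps B)\le C\eps\Big(\sqrt m\,\log^{3/2}(2/\eps)+\eta_X(\eps)\Big).
\]
Squaring and multiplying by $\eps^{-2}\log(2/\eps)$ proves part 1.

For part 2, take $x_0$ and $r$ as in \eqref{eq:single}. For $x\in X$ with $\|x-x_0\|\le r$, put
\[
v_x:=\frac{x-x_0}r,\qquad v_x':=\frac{f(x)-f(x_0)}r.
\]
For a unit vector $u$, put $u':=(f(x_0+ru)-f(x_0))/r$. By \eqref{eq:terminal}, the vectors $u'$ and $v_x'$ have norm at most $2$. The squared norms of $u'$, $v_x'$, and $u'-v_x'$ agree with those of $u$, $v_x$, and $u-v_x$ up to relative error $3\eps$. Polarization gives
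\begin{equation}\label{eq:polar}
|\langle u,v_x\rangle-\langle u',v_x'\rangle|\le\tfrac32\eps(1+1+4)=9\eps.
\end{equation}

Choose a maximal family $\Lambda_0$ of the vectors $v_x$ with mutual distances greater than $1/(2\Delta)$. The corresponding $v_x'$ have mutual distances greater than $1/(4\Delta)$, so $|\Lambda_0|\le(1+16\Delta)^m$. Let $K_0:=\conv(\pm\Lambda_0)$. Each $v_x$ differs from an element of $\Lambda_0$ by a vector of norm at most $1/(2\Delta)$. That vector is a multiple of a unit secant, so it lies in $K_X/(2\Delta)$. Now \eqref{eq:single} implies
\[
K_X\subseteq\Delta K_0+\tfrac12K_X.
\]
Comparing support functions, we obtain $K_X\subseteq2\Delta K_0$. In particular,
\[
K_X\cap\eps B\subseteq2\Delta(K_0\cap\eps B).
\]
By \eqref{eq:polar} and Lemma \ref{lem:packing}, $\log\cN(K_0,27\eps)\le Cm\log(2/\eps)$. Lemma \ref{lem:entropy}, applied with $S=\Lambda_0\cup(-\Lambda_0)$ and $\theta=27\eps$, yields
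\[
w(K_X\cap\eps B)\le C\Delta\,\eps\sqrt m\Big(\log^{3/2}(2/\eps)+\sqrt{\log(2\Delta)}\Big).
\]
This implies part 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Theorem \ref{thm:main} with $\rho=\delta$ gives dimension $\cO((\delta/\eps)^2\,\mathfrak m_X(\delta))$. Bound $\mathfrak m_X(\delta)$ by part 2 of Theorem \ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}, part 2]
Fix a smooth function $\psi$ on $\R^{d+1}$, compactly supported in the open unit ball, with $\|\nabla\psi\|\le1$, $\|\nabla^2\psi\|_{\rm op}\le1$, and $b:=\psi(0)\in(0,1]$. Let $\zeta:=\eps^{2/(d+2)}$. Choose $p_1,\dots,p_n\in\mathbb S^d$ with mutual distances at least $2\zeta$, where $n\ge c_d'\zeta^{-d}$ and $c_d'>0$ depends only on $d$. With $e_i$ the standard basis of $\R^n$, define
\[
\varphi(p):=\zeta^2\sum_{i=1}^n\psi\Big(\frac{p-p_i}\zeta\Big)e_i,\qquad
\M:=\{(p,\varphi(p))\colon p\in\mathbb S^d\}\subseteq\R^{d+1+n}.
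\]
The summands have disjoint supports, so the first and second derivatives of $\varphi$ have operator norm at most $1$. In particular $\vol\M\le2^{d/2}\vol(\mathbb S^d)$.

For $p,p'\in\mathbb S^d$, let $v$ be the projection of $p'-p$ onto $p^\perp$. Then $\|p'-p-v\|=\frac12\|p'-p\|^2$. By Taylor's theorem, the chord $(p'-p,\varphi(p')-\varphi(p))$ is within $\frac32\|p'-p\|^2$ of the tangent vector $(v,\nabla\varphi(p)v)$. By \eqref{eq:federer}, the reach of $\M$ is at least $1/3$.

Choose $p_i'\in\mathbb S^d$ at distance $\zeta$ from $p_i$, so that $\varphi(p_i')=0$. The chord $(p_i-p_i',b\zeta^2e_i)$ has length at most $2\zeta$. Its normalization $v_i$ therefore has $\R^n$-component $b_ie_i$, where $b_i\ge b\zeta/2$.

Let $f$ be a margin-preserving terminal embedding of $\M$ into $\R^m$ with distortion $\eps$. If $m\ge n$ we are done, since $\zeta^{-d}=\eps^{-2d/(d+2)}$. Otherwise, the vectors $v_1',\dots,v_{m+1}'$ associated with $v_1,\dots,v_{m+1}$ in Lemma \ref{lem:far} are linearly dependent. Choose coefficients with $\sum_i\alpha_iv_i'=0$ and $\sum_i|\alpha_i|=1$. Then \eqref{eq:kernel} gives
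\[
\eps\ge\Big\|\sum_{i=1}^{m+1}\alpha_iv_i\Big\|\ge\frac{b\zeta}{2\sqrt{m+1}}.
\]
Hence $2m\ge m+1\ge b^2\zeta^2/(4\eps^2)=\frac14b^2\eps^{-2d/(d+2)}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AK} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{Proc.\ FOCS}, 2017.

\bibitem{AMS} S.~Artstein, V.~D. Milman, and S.~J. Szarek. More on the duality conjecture for entropy numbers. \emph{C.~R. Acad.\ Sci.\ Paris, Ser.~I}, 336:479--482, 2003.

\bibitem{Biz} P.~Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

\bibitem{BT} J.~B{\l}asiok and C.~E. Tsourakakis. ADAGIO: Fast data-aware near-isometric linear embeddings. In \emph{Proc.\ ICDM}, 2016.

\bibitem{Bob} S.~G. Bobkov. On Milman's ellipsoids and $M$-position of convex bodies. \emph{Contemp.\ Math.}, 545, 2011.

\bibitem{BLW} J.-D. Boissonnat, A.~Lieutier, and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J.~Appl.\ Comput.\ Topol.}, 3, 2019.

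\bibitem{BCHI} S.~Brugiapaglia, R.~Chiclana, T.~Hoheisel, and M.~Iwen. On continuous terminal embeddings of sets of positive reach. arXiv:2408.02812, 2024.

\bibitem{Caf} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm.\ Math.\ Phys.}, 214, 2000.

\bibitem{CN} Y.~Cherapanamjeri and J.~Nelson. Terminal embeddings in sublinear time. In \emph{Proc.\ FOCS}, 2021.

\bibitem{CIR} R.~Chiclana, M.~A. Iwen, and M.~P. Roach. On outer bi-Lipschitz extensions of linear Johnson-Lindenstrauss embeddings of subsets of $\R^N$. arXiv:2403.03969, 2024.

\bibitem{EL} R.~Eldan and J.~Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 2116. Springer, 2014.

\bibitem{EFN} M.~Elkin, A.~Filtser, and O.~Neiman. Terminal embeddings. \emph{Theoret.\ Comput.\ Sci.}, 697, 2017.

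\bibitem{Fed} H.~Federer. Curvature measures. \emph{Trans.\ Amer.\ Math.\ Soc.}, 93, 1959.

\bibitem{IST} M.~Iwen, B.~Schmidt, and A.~Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\R^n$. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 65, 2023.

\bibitem{Jain} V.~Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp.\ Math.}, 26, 1984.

\bibitem{LN} K.~G. Larsen and J.~Nelson. Optimality of the Johnson-Lindenstrauss lemma. In \emph{Proc.\ FOCS}, 2017.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MMMR} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{Proc.\ STOC}, 2018.

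\bibitem{MS} V.~D. Milman and S.~J. Szarek. A geometric lemma and duality of entropy numbers. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1745. Springer, 2000.

\bibitem{MRSS} A.~Munteanu, M.~Russo, D.~Saulpic, and C.~Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490, 2026.

\bibitem{NN} S.~Narayanan and J.~Nelson. Optimal terminal dimensionality reduction in Euclidean space. In \emph{Proc.\ STOC}, 2019.

\bibitem{NSW} P.~Niyogi, S.~Smale, and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput.\ Geom.}, 39, 2008.

\bibitem{PT} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc.\ Amer.\ Math.\ Soc.}, 97, 1986.

\bibitem{PP} G.~Paouris and R.~Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

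\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206. Springer, 1986.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
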